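\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Existence of closed-loop Nash equilibria in nondegenerate two-person stochastic linear-quadratic games with Markovian jumps}
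\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Closed-loop Nash equilibria of a two-person non-zero-sum linear-quadratic stochastic differential game (LQ-SDG, for short) with Markovian jumps in an infinite horizon correspond to stabilizing solutions of cross-coupled algebraic Riccati equations (CAREs, for short). This paper proves a global existence theorem for these equations. The game is homogeneous, with block-diagonal weights. The state weights are positive definite, and each player's weight on the opponent's control is nonnegative and smaller than the opponent's own weight on it. In each regime, the control matrix of the diffusion is zero or injective. Under a nondegeneracy condition on the dynamics alone, an equilibrium exists if and only if the two players can jointly stabilize the system. No weak coupling and no bound on the gains is assumed. Nondegeneracy is provided by sufficiently rich state-dependent noise of any intensity (under a rank condition when there are several regimes), or by suitable actuator outages of any positive frequency. It is not needed if the diffusion is uncontrolled and the system is jointly fully actuated. For an uncontrolled diffusion, the number of equilibria in these cases is finite and odd for almost all state weights. Finally, we give a degenerate, stabilizable game with two regimes that has no equilibrium, although each frozen regime has one.

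\medskip
\noindent{\bf Keywords:} linear-quadratic stochastic differential game, Markovian jumps, closed-loop solvability, coupled algebraic Riccati equations, $L^2$-stabilizability

\section{Introduction}

Non-zero-sum linear-quadratic differential games go back to Starr and Ho \cite{SH}. In an infinite horizon, their linear feedback equilibria are the stabilizing solutions of CAREs. For a single decision maker with positive definite weights, the Riccati equation has such a solution exactly when the system is stabilizable. Much less is known for two players. Papavassilopoulos et al.\ \cite{PMC} obtained existence under quantitative restrictions on the coefficients, and the scalar deterministic case is analyzed in Weeren et al.\ \cite{WSE} and Engwerda \cite{Eng}. See Salizzoni et al.\ \cite{SHK} for the similar situation in discrete time.

For stochastic systems, closed-loop equilibria have been characterized by Sun and Yong \cite{SY} in a finite horizon, by Li et al.\ \cite{LSY} for mean-field systems, and by Zhu et al.\ \cite{ZZB} and Wu et al.\ \cite{WLZ2} for systems with Markovian jumps. Our starting point is the paper of Wu, Li, Xiong and Zhang \cite{WLXZ}. They treat Markovian jumps and a controlled diffusion under $L^2$-stabilizability, show that closed-loop solvability is equivalent to the solvability of constrained CAREs, and solve one non-zero-sum instance numerically. This leaves open the question of when the CAREs have a solution.

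The closest existence results that we know for the stochastic equations concern weakly coupled systems; see Sagara et al.\ \cite{SMY} and Mukaidani \cite{Muk}. Recent papers study policy iteration \cite{HTG} and the inverse problem \cite{GHT}. For deterministic games, Th\"ommes et al.\ \cite{TGH} show that natural policy gradient dynamics cannot lose stability at a finite gain, which does not exclude divergence of the gains. Outside the linear-quadratic class, nondegenerate noise is a classical source of existence theorems \cite{BF}. That theory does not apply here, since the state space is unbounded, the noise vanishes at the origin, and the costs may be infinite.

This paper extends the single-player theorem to a large class of two-person games. The weights are always assumed to satisfy (H1) in Section \ref{sec-form}, which covers the classical case where each player pays for the state and for that player's own control. The main contributions are as follows.
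\begin{enumerate}
\item If the system is nondegenerate and the control matrix of the diffusion is zero or injective in each regime, then an equilibrium exists if and only if the system is $L^2$-stabilizable (Theorem \ref{thm-main}). The state dimension and the size of the weights are arbitrary, and neither player has to be able to stabilize the system alone. The same conclusion holds for jointly fully actuated systems with an uncontrolled diffusion.
\item When the diffusion is uncontrolled, for almost all state weights these games have a finite and odd number of equilibria. One of them is joined by a smooth arc to the solution of an ordinary regulator problem (Corollary \ref{cor-odd}).
\item Nondegeneracy can be produced by the Markov chain alone, through actuator outages (Proposition \ref{prop-outage}). For an uncontrolled diffusion with $n$ states and $m$ inputs, it is also generic when there are at least $2m+2$ Brownian motions, provided that $n>2m$ or there is only one regime (Corollary \ref{cor-generic}).
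\item Without nondegeneracy, Markovian jumps can destroy all equilibria of a stabilizable game (Example \ref{ex-none}).
\end{enumerate}

The proof deforms the game into a team problem. Continuation arguments of this kind are standard in game theory \cite{Har}. The new ingredient is the a priori estimate that makes one work. The set of stabilizers is typically unbounded, so equilibria could escape through infinite gains, and at different speeds for the two players. We show that along such a sequence the two normalized value matrices have the same limit. The two individual optimality conditions then combine into a certificate that no feedback stabilizes the system. This argument draws on the slow--fast picture of high-gain feedback \cite{YKU} and on the Perron--Frobenius argument for positive maps \cite{EHK}.

We do not treat more than two players or non-homogeneous terms, and we do not claim that the bound on the cross weights in (H1) is optimal. Example \ref{ex-cross} shows that some bound is needed.

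Section \ref{sec-form} formulates the problem. Section \ref{sec-main} states the main theorem and reduces it to the a priori estimate, which is proved in Section \ref{sec-est}. Section \ref{sec-nd} gives criteria for nondegeneracy, and Section \ref{sec-ex} contains three examples.

\section{Problem formulation}\label{sec-form}

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion. Let $\alpha$ be an independent irreducible Markov chain on $\cS=\{1,\dots,L\}$ with generator $(\pi_{ij})$. The space of progressively measurable processes $\varphi$ with $\E\int_0^\infty|\varphi|^2dt<\infty$ is denoted by $L^2_{\mathbb F}$. As in \cite{WLXZ}, $\cD(\mathbb B)$ is the set of $L$-tuples $(\Lambda(i))_{i\in\cS}$ with entries in $\mathbb B$, and $\mathbb S^n$ is the set of symmetric $n\times n$ matrices. Equations and inequalities between tuples hold in every regime, and the argument $i$ is often omitted. We use the Frobenius norm $|\cdot|$. Throughout, $(k,l)$ is $(1,2)$ or $(2,1)$.

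The state $X$ takes values in $\R^n$ and solves
\begin{equation}\label{state}
dX=[A(\alpha)X+B(\alpha)u]\,dt+\sum_{r=1}^d[C_r(\alpha)X+D_r(\alpha)u]\,dW_r,\qquad X(0)=x,\quad\alpha_0=i.
\end{equation}
Here $u=(u_1^\top,u_2^\top)^\top$, $u_k\in\R^{m_k}$, $m=m_1+m_2$, $B=(B_1,B_2)$ and $D_r=(D_{r1},D_{r2})$. Let $D(i)\in\R^{nd\times m}$ be obtained by stacking $D_1(i),\dots,D_d(i)$. Player $k$ minimizes
\begin{equation}\label{cost}
J_k(x,i;u_1,u_2)=\E\int_0^\infty\big[\ip{Q^k(\alpha)X}{X}+\ip{R^k_1(\alpha)u_1}{u_1}+\ip{R^k_2(\alpha)u_2}{u_2}\big]dt .
\end{equation}
For $d=1$, this is Problem (M-GLQ)$^0$ of \cite{WLXZ} with block-diagonal weights.

A gain $\Theta=(\Theta_1^\top,\Theta_2^\top)^\top\in\cD(\R^{m\times n})$ is a \emph{stabilizer} if $u=\Theta(\alpha)X$ gives $X\in L^2_{\mathbb F}$ for every $(x,i)$. The set of stabilizers is $\cH$, and the system is \emph{$L^2$-stabilizable} if $\cH\ne\emptyset$. For $Y\in\cD(\mathbb S^n)$, put
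\[
(\cL_\Theta Y)(i)=Y(A+B\Theta)+(A+B\Theta)^\top Y+\sum_r(C_r+D_r\Theta)^\top Y(C_r+D_r\Theta)+\sum_j\pi_{ij}Y(j).
\]
We write $\cL_0$ when $\Theta=0$. The following Lyapunov theorem is standard; see \cite[Chapter 3]{DMS}, or \cite[Proposition 2.2]{WLZ1} for $d=1$.

\begin{lemma}\label{lem-lyap}
We have $\Theta\in\cH$ if and only if $\cL_\Theta Y<0$ for some $Y\ge0$. In this case $\cL_\Theta$ is invertible, and $\cL_\Theta Y\le0$ (respectively, $<0$) implies $Y\ge0$ (respectively, $>0$). In particular, $\cH$ is open.
\end{lemma}

\begin{definition}
A stabilizer $\Theta$ is a \emph{closed-loop Nash equilibrium} if the following holds for each $k$ and each $(x,i)$. When player $l$ uses the feedback $u_l=\Theta_l(\alpha)X$, the feedback $u_k=\Theta_k(\alpha)X$ minimizes $J_k$ among all $u_k\in L^2_{\mathbb F}$ for which $X\in L^2_{\mathbb F}$.
\end{definition}

For $\Theta\in\cH$, define $P_k^0=P^0_k(\Theta)\in\cD(\mathbb S^n)$ and $\Psi_k^0(\Theta)$ by
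\begin{gather}
\cL_\Theta P_k^0+Q^k+\Theta_1^\top R^k_1\Theta_1+\Theta_2^\top R^k_2\Theta_2=0,\label{lyap}\\
\Psi^0_k(\Theta)=R^k_k\Theta_k+B_k^\top P^0_k+\sum_rD_{rk}^\top P^0_k(C_r+D_r\Theta).\label{psi}
\end{gather}
The CAREs of the game are \eqref{lyap} together with $\Psi_1^0=\Psi_2^0=0$. Our assumption on the weights is the following.

\medskip
\noindent{\bf(H1)} In every regime, $Q^k>0$ and $0\le R^k_l<R^l_l$ for $(k,l)=(1,2),(2,1)$.
\medskip

For $d=1$, the next lemma is contained in \cite[Theorem 3.6]{WLXZ}.

\begin{lemma}\label{lem-char}
Under {\rm(H1)}, a stabilizer $\Theta$ is a closed-loop Nash equilibrium if and only if $\Psi^0_1(\Theta)=\Psi^0_2(\Theta)=0$.
\end{lemma}

\begin{proof}
Let $u_k$ be an admissible deviation, $v=u_k-\Theta_kX$, and $N_k=R_k^k+\sum_rD_{rk}^\top P_k^0D_{rk}>0$. It\^o's formula gives
\[
J_k=\ip{P_k^0(i)x}{x}+\E\int_0^\infty\big[2\ip{\Psi_k^0X}{v}+\ip{N_kv}{v}\big]dt .
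\]
Sufficiency follows. If $\Psi_k^0(i)x\ne0$, then $v=-\varepsilon\Psi_k^0X$ is admissible and lowers the cost for small $\varepsilon>0$.
\end{proof}

We turn to the dynamics. Let
\[
\mu(i)=\rank\begin{pmatrix}B(i)\\ D(i)\end{pmatrix},\qquad \cR(i)=\{r: D_r(i)=0\},\qquad A_0(i)=A(i)+\tfrac12(\pi_{ii}-1)I .
\]
Then $\cL_\Theta=\cG_\Theta+\cE$, where
\begin{align*}
(\cG_\Theta Y)(i)&=Y(A_0+B\Theta)+(A_0+B\Theta)^\top Y+\sum_{r\notin\cR(i)}(C_r+D_r\Theta)^\top Y(C_r+D_r\Theta),\\
(\cE Y)(i)&=Y(i)+\sum_{r\in\cR(i)}C_r(i)^\top Y(i)C_r(i)+\sum_{j\ne i}\pi_{ij}Y(j).
\end{align*}
The operator $\cG_\Theta$ does not couple the regimes, and Lemma \ref{lem-lyap} with $L=1$ applies to it in each of them. The positive operator $\cE$ describes the mixing that the players cannot influence.

\begin{definition}\label{def-nd}
System \eqref{state} is \emph{nondegenerate} if $\cE Y>0$ for every nonzero $Y\in\cD(\mathbb S^n)$ with $Y\ge0$ such that
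\begin{equation}\label{inertia}
(\cL_0Y)(i)\text{ has at most }\mu(i)\text{ positive eigenvalues for every }i\in\cS .
\end{equation}
\end{definition}

This condition does not involve the costs. We use one of the following two assumptions.

\medskip
\noindent{\bf(H2)} The system is nondegenerate, and for each $i$ the matrix $D(i)$ is zero or injective.

\smallskip
\noindent{\bf(H3)} For each $i$, $D(i)=0$ and $\rank B(i)=n$.

\section{Closed-loop solvability}\label{sec-main}

\begin{theorem}\label{thm-main}
Assume {\rm(H1)}, and assume {\rm(H2)} or {\rm(H3)}. Then the following statements are equivalent:
\begin{description}
\item[(i)] System \eqref{state} is $L^2$-stabilizable.
\item[(ii)] The CAREs have a solution with $P_1^0>0$ and $P_2^0>0$.
\item[(iii)] The game has a closed-loop Nash equilibrium.
\end{description}
In this case, the equilibria form a compact subset of $\cH$.
\end{theorem}

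For $s\in[0,1]$, consider the game in which player $k$ minimizes $J_k+sJ_l$. Its cost matrices and stationarity conditions are given by
\[
P_k^s=P_k^0+sP_l^0,\qquad
\Psi_k^s(\Theta)=(R^k_k+sR^l_k)\Theta_k+B_k^\top P_k^s+\sum_rD_{rk}^\top P^s_k(C_r+D_r\Theta).
\]
Stack $\Psi_1^s$ and $\Psi_2^s$ into a smooth map $\Psi^s:\cH\to\cD(\R^{m\times n})$, and put
\[
\mathcal Z=\{(s,\Theta)\in[0,1]\times\cH:\Psi^s(\Theta)=0\}.
\]
The following estimate is proved in Section \ref{sec-est}.

\begin{proposition}\label{prop-bound}
Under the assumptions of Theorem \ref{thm-main}, the quantity $|\Theta|+|P^s_1|+|P_2^s|$ is bounded on $\mathcal Z$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Lemmas \ref{lem-lyap} and \ref{lem-char} give (ii)$\Leftrightarrow$(iii)$\Rightarrow$(i). Assume (i).

By Proposition \ref{prop-bound}, every sequence in $\mathcal Z$ has a subsequence along which $(s,\Theta,P_1^s,P_2^s)$ converges. In the limit, $P_1^s\ge0$ and $\cL_\Theta P_1^s\le-Q^1<0$, so $\Theta\in\cH$. Thus $\mathcal Z$ is compact. Choose a bounded open set $\mathcal O$ with closure in $\cH$ such that $\mathcal Z\subset[0,1]\times\mathcal O$. The Brouwer degree $\deg(\Psi^s,\mathcal O,0)$ does not depend on $s$.

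At $s=1$, the players have the common cost matrix $P=P_1^0+P_2^0$ and the common weights $Q=Q^1+Q^2$ and $R=\diag(R^1_1+R^2_1,R^1_2+R^2_2)$. Put $N=R+\sum_rD_r^\top PD_r>0$. For $P=P(\Theta)$, $\Psi=\Psi^1(\Theta)$ and any $\Theta'=\Theta+\Delta$, we have
\begin{equation}\label{team}
\cL_{\Theta'}P+Q+\Theta'^\top R\Theta'=\Delta^\top\Psi+\Psi^\top\Delta+\Delta^\top N\Delta .
\end{equation}
Following Kleinman \cite{Kle}, start from any stabilizer and iterate
\[
\Theta'=\Theta-N^{-1}\Psi=-N^{-1}\Big(B^\top P+\sum_rD_r^\top PC_r\Big).
\]
By \eqref{team}, $\Theta'\in\cH$ and $0\le P(\Theta')\le P(\Theta)$. Hence the cost matrices converge, and so do the gains. The limit is a stabilizer by Lemma \ref{lem-lyap}, and it is a zero of $\Psi^1$.

If $\Theta$ is a zero, \eqref{team} gives $P(\Theta)\le P(\Theta')$ for all $\Theta'\in\cH$, with equality only if $\Delta=0$. So the zero is unique, and the derivative of $P$ vanishes there. The derivative of $\Psi^1$ at this point is therefore the positive definite map $\Delta\mapsto N\Delta$. The degree equals $1$, so $\Psi^0$ has a zero in $\mathcal O$.
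\end{proof}

\begin{corollary}\label{cor-odd}
Under the assumptions of Theorem \ref{thm-main}, suppose that $\cH\ne\emptyset$ and that $D(i)=0$ for all $i$. Then, for almost every positive definite $(Q^1,Q^2)$, the number of equilibria is finite and odd. Moreover, a smooth arc in $\mathcal Z$ joins the optimal gain for $J_1+J_2$ to an equilibrium.
\end{corollary}

\begin{proof}
For fixed $s<1$, the map $(Q^1,Q^2,\Theta)\mapsto(P_1^s,P_2^s,\Theta)$ is a local diffeomorphism. In the new variables, $\Psi_k^s=(R_k^k+sR_k^l)\Theta_k+B_k^\top P_k^s$, so $\Psi^s$ is a submersion. By the parametric Sard theorem, for almost every $(Q^1,Q^2)$, zero is a regular value both of $\Psi^0$ and of $(s,\Theta)\mapsto\Psi^s(\Theta)$ on $(0,1)\times\cH$. It is always a regular value of $\Psi^1$. Thus $\mathcal Z$ is a compact one-dimensional manifold. Its boundary consists of the equilibria at $s=0$ and one point at $s=1$.
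\end{proof}

The endpoint of this arc at $s=1$ can be computed by semidefinite programming, as in \cite{LZR}.

\begin{remark}
The map $\Psi^0$ on the closure of $\mathcal O$ depends continuously on the coefficients. Since its degree is nonzero, an equilibrium persists under every sufficiently small perturbation of the coefficients in \eqref{state} and \eqref{cost}, even one that violates (H1)--(H3).
\end{remark}

\section{The a priori estimate}\label{sec-est}

Let $(s,\Theta)\in\mathcal Z$, and write
\[
P_k=P_k^s,\qquad Q_k=Q^k+sQ^l,\qquad\rho_k=1+|P_k| .
\]
The assumptions are symmetric in the players, so we label them so that $\rho_1\ge\rho_2$. The letters $c,K$ denote positive constants that depend only on the coefficients of the game and may change from line to line. We call regime $i$ \emph{quiet} if $D(i)=0$, and \emph{noisy} otherwise.

\subsection{Estimates in a quiet regime}

Fix a quiet regime. Let $U_k$ be the range of $B_k$, and let $U=U_1+U_2$. The subspaces $U_1$ and $U_2$ may overlap.

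Replace $u_k$ by $(R_k^k+sR_k^l)^{1/2}u_k$. Then $\Theta_k=-B_k^\top P_k$ takes values in $(\ker B_k)^\perp$, and we restrict $u_k$ to this subspace. After these changes, $B_k$ is injective with range $U_k$ and has singular values in $[c,K]$. It is an empty matrix if $U_k=\{0\}$. We use these coordinates in all quiet regimes.

Let $T_l\ge0$ be the resulting weight of player $k$ on $u_l$. By (H1), there is $\kappa<2$ with $R_l^l+R^k_l\le\kappa R^l_l$. Hence
\begin{equation}\label{kappa}
I+T_l\le(1+s)\kappa I .
\end{equation}
Put
\[
M_k=Q_k+\cL_0P_k,\qquad p_k=B_k^\top P_kB_k=-\Theta_kB_k .
\]
Then $|M_k|\le K\rho_k$, and the Lyapunov equation of player $k$ reads
\begin{equation}\label{lyap-k}
M_k+P_kB\Theta+\Theta^\top B^\top P_k+\Theta_k^\top\Theta_k+\Theta_l^\top T_l\Theta_l=0 .
\end{equation}
Equivalently, for all $x,y\in\R^n$,
\begin{equation}\label{bilinear}
\ip{M_kx}{y}=\ip{\Theta_kx}{\Theta_ky}-\ip{T_l\Theta_lx}{\Theta_ly}-\ip{P_kx}{B_l\Theta_ly}-\ip{P_ky}{B_l\Theta_lx}.
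\end{equation}

\begin{lemma}\label{lem-fast}
In a quiet regime, $|\Theta B|\le K\sqrt{\rho_1}$ and $\tr(p_lB_l^\top P_kB_l)\le K\rho_1$.
\end{lemma}

\begin{proof}
Let $P=(P_1+P_2)/(1+s)=P_1^0+P_2^0$, so that $P\ge P_k$. Put
\[
p=B^\top PB,\qquad\theta=\Theta B,\qquad G=(\sqrt{\rho_1}\,I+p)^{-1},\qquad\tau=\tr p_1+\tr p_2=-\tr\theta .
\]
The matrix $F=B^\top P_kB$ satisfies $0\le F\le G^{-1}$, so $FGF\le F$. The $k$th block row of $\theta$ is the $k$th block row of $-F$. Therefore
\[
\tr(\theta G\theta^\top)\le\tau,\qquad|\tr(G\theta)|\le|G^{1/2}|\,|\theta G^{1/2}|\le K\rho_1^{-1/4}\sqrt\tau .
\]
Add the two equations \eqref{lyap-k}, multiply by $B^\top$ and $B$, and use \eqref{kappa}. This gives
\[
-p\theta-\theta^\top p\le\kappa\,\theta^\top\theta+K\rho_1I .
\]
Take the trace against $G$. Since $Gp=pG=I-\sqrt{\rho_1}\,G$, we obtain
\[
2\tau\le K\rho_1^{1/4}\sqrt\tau+\kappa\tau+K\sqrt{\rho_1}.
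\]
As $\kappa<2$, it follows that $|p_k|\le\tau\le K\sqrt{\rho_1}$. Finally, \eqref{bilinear} gives
\[
|\Theta_kB_l|^2+2\tr(p_lB_l^\top P_kB_l)=\tr(B_l^\top M_kB_l)+\tr(p_lT_lp_l)\le K\rho_1,
\]
and both terms on the left are nonnegative.
\end{proof}

In particular, if $v$ is a unit eigenvector of $p_2$ with eigenvalue $\lambda$ and $b=B_2v$, then
\begin{equation}\label{eigen}
\ip{P_2b}{b}=\lambda,\qquad\lambda\ip{P_1b}{b}\le K\rho_1 .
\end{equation}

We also need the subspaces
\[
\Lambda_k=\{x\in\R^n:\Theta_kx=0,\ B_l\Theta_lx\in U_k\}.
\]
The codimension of $\Lambda_k$ is at most $\dim U_k+\dim(U/U_k)=\dim U$. For $x\in\Lambda_k$ we have $P_kx\perp U_k$, so \eqref{bilinear} yields
\begin{equation}\label{signs}
\ip{M_kx}{x}=-\ip{T_l\Theta_lx}{\Theta_lx}\le0,\qquad\ip{M_lx}{x}=|\Theta_lx|^2\ge0,\qquad x\in\Lambda_k .
\end{equation}

\subsection{Fully actuated systems}

\begin{proof}[Proof of Proposition \ref{prop-bound} under {\rm(H3)}]
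Write $\rho=\rho_1$. Since $B$ is onto, Lemma \ref{lem-fast} gives $|\Theta|\le K\sqrt\rho$. Let $\varepsilon=\rho^{-1/4}$ and let $B_1^\dagger$ be the pseudo-inverse of $B_1$. For $x\in\R^n$, put $u_k=\Theta_kx$ and $\xi=B_1^\dagger x$. Define $Z\in\cD(\mathbb S^n)$ by
\[
\ip{Zx}{x}=\varepsilon|u_1|^2-\ip{\xi}{u_1}.
\]
Then $|Z|\le K\rho^{3/4}$, and
\[
2\ip{Zx}{B_1u_1}=-2\varepsilon\ip{p_1u_1}{u_1}-|u_1|^2+\ip{p_1\xi}{u_1}\le-|u_1|^2+\frac{\ip{p_1\xi}{\xi}}{8\varepsilon}.
\]
Hence $\cL_\Theta Z\le-\Theta_1^\top\Theta_1+K\rho^{3/4}(I+\Theta_2^\top\Theta_2)$. On the other hand,
\[
\cL_\Theta P_2\le-c(I+\Theta_2^\top\Theta_2),\qquad\cL_\Theta P_1\ge-\Theta_1^\top\Theta_1-K(I+\Theta_2^\top\Theta_2).
\]
So $\cL_\Theta(Z+K_0\rho^{3/4}P_2-P_1)\le0$ for a large constant $K_0$. By Lemma \ref{lem-lyap}, $P_1\le K\rho^{3/4}(I+P_2)$. For $b$ as in \eqref{eigen}, it follows that
\[
\ip{P_1b}{b}\le K\min\{\rho^{3/4}(1+\lambda),\ \rho/\lambda\}\le K\rho^{7/8}.
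\]
Together with $|p_1|\le K\sqrt\rho$, this gives $\tr(B^\top P_1B)\le K\rho^{7/8}$ in every regime. Since $B$ is onto, $\rho\le K\rho^{7/8}$. Thus $\rho$ is bounded, and so is $\Theta$.
\end{proof}

\subsection{Nondegenerate systems}

Assume (H2) for the rest of this section. We begin with a comparison principle that allows unbounded gains.

\begin{lemma}\label{lem-comp}
Let $\Theta^\nu$ be arbitrary gains, and let $\varepsilon_\nu\to0$. Suppose that $Y^\nu\to Y\ge0$ in $\cD(\mathbb S^n)$ and $\cL_{\Theta^\nu}Y^\nu\le\varepsilon_\nu I$.
\begin{description}
\item[(i)] If $Y\ne0$, then $\cE Y>0$.
\item[(ii)] Suppose also that $Y^\nu\ge0$, and that there is a sequence $S^\nu\to S\ge0$ with $S\ne0$ and $\cL_{\Theta^\nu}S^\nu\ge-\varepsilon_\nu I$. Then $Y$ is a multiple of $S$. Moreover, there is no $\delta>0$ such that $\cL_{\Theta^\nu}Y^\nu\le-\delta I$ for all $\nu$.
\end{description}
\end{lemma}

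\begin{proof}
(i) The subspace $\ker(B\Theta^\nu)\cap\ker(D\Theta^\nu)$ has codimension at most $\mu(i)$. On it, the quadratic forms $\cL_0Y^\nu$ and $\cL_{\Theta^\nu}Y^\nu$ agree. So at most $\mu(i)$ eigenvalues of $(\cL_0Y^\nu)(i)$ exceed $\varepsilon_\nu$. Hence $Y$ satisfies \eqref{inertia}.

(ii) Write $\cG^\nu=\cG_{\Theta^\nu}=\cL_{\Theta^\nu}-\cE$. We may assume that $Y\ne0$ or that such a $\delta$ exists. In either case $\cG^\nu Y^\nu<0$ for large $\nu$. By Lemma \ref{lem-lyap}, $\cG^\nu F\le0$ then implies $F\ge0$.

Let $\gamma\ge0$ be the largest number with $Y-\gamma S\ge0$. Suppose that $Y-\gamma S\ne0$, or that $\delta$ exists. In the first case, (i) applies to $Y^\nu-\gamma S^\nu$. In both cases, there is $a>0$ such that
\[
\cG^\nu(Y^\nu-\gamma S^\nu)\le-aI\quad\text{for large }\nu .
\]
There is also $a'>0$ with $\cG^\nu S^\nu\ge-a'I$ for all $\nu$. Hence $Y^\nu-(\gamma+a/a')S^\nu\ge0$ for large $\nu$. In the limit, this contradicts the choice of $\gamma$.
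\end{proof}

\begin{lemma}\label{lem-nd}
In a noisy regime, $|\Theta|\le K$. In a quiet regime,
\begin{equation}\label{nd-est}
p_1\ge c\sqrt{\rho_1}\,I,\qquad|B^\top P_2B|\le K\sqrt{\rho_1},\qquad|B^\top P_1B|\le K\rho_1\rho_2^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\cE P_k\ge c|P_k|I$ on $\mathcal Z$, since otherwise a convergent subsequence of $P_k/|P_k|$ would violate Lemma \ref{lem-comp}(i). Consequently,
\begin{equation}\label{coercive}
\cG_\Theta P_k\le-c\rho_kI\ \text{ in every regime},\qquad
\cG_\Theta P_k\le-c\rho_kI-\Theta_k^\top\Theta_k\ \text{ in a quiet regime}.
\end{equation}

Consider a noisy regime. Put $F_0=A_0+B\Theta$ and $F_r=C_r+D_r\Theta$. By \eqref{coercive} and Lemma \ref{lem-lyap}, $-\cG_\Theta$ has a positive inverse, and so does its adjoint. Thus there is $\Sigma\ge0$ with
\begin{equation}\label{dual}
F_0\Sigma+\Sigma F_0^\top+\sum_{r\notin\cR(i)}F_r\Sigma F_r^\top+I=0 .
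\end{equation}
Pairing \eqref{dual} with $P_1$ gives $c\rho_1\tr\Sigma\le\tr P_1$, so $|\Sigma|\le K$. Since $D(i)$ is injective, the trace of \eqref{dual} gives $c|\Theta\Sigma^{1/2}|^2\le K+K|\Theta\Sigma^{1/2}|$. Thus $|\Theta\Sigma^{1/2}|\le K$. For a unit vector $x$, \eqref{dual} also gives
\[
1\le-2\ip{F_0\Sigma x}{x}\le2|F_0\Sigma^{1/2}|\,|\Sigma^{1/2}x|\le K|\Sigma^{1/2}x| .
\]
Hence $\Sigma\ge cI$ and $|\Theta|\le K$.

Now consider a quiet regime. Taking the trace of \eqref{coercive} against $P_1^{-1}$, we get
\[
c\rho_1\tr P_1^{-1}\le-2\tr(A_0+B\Theta)\le K\sqrt{\rho_1}.
\]
This proves the first inequality in \eqref{nd-est}. The second follows from the first and Lemma \ref{lem-fast}.

For the third, let $E$ be the orthogonal projection onto $U_1^\perp$. Then
\[
\ip{(\cG_\Theta E)x}{x}=2\ip{Ex}{A_0x+B_2\Theta_2x}\ge-K\rho_2^{-1/2}\big(\rho_2|x|^2+|\Theta_2x|^2\big).
\]
By \eqref{coercive}, $\cG_\Theta(P_2-c\sqrt{\rho_2}\,E)\le0$ for small $c$. Hence $P_2\ge c\sqrt{\rho_2}\,E$. Take $b$ as in \eqref{eigen}. Then $|Eb|^2\le K\lambda/\sqrt{\rho_2}$ and $b-Eb\in U_1$. Therefore
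\[
\ip{P_1b}{b}\le K\min\Big\{\frac{\rho_1\lambda}{\sqrt{\rho_2}}+\sqrt{\rho_1},\ \frac{\rho_1}{\lambda}\Big\}\le K\rho_1\rho_2^{-1/4}.
\]
Sum over an orthonormal eigenbasis of $p_2$ and use $|p_1|\le K\sqrt{\rho_1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-bound} under {\rm(H2)}]
By Lemma \ref{lem-nd} and the formula $\Theta_k=-B_k^\top P_k$ in quiet regimes, it suffices to bound $\rho_1$. Suppose that $\rho_1\to\infty$ along a sequence in $\mathcal Z$. We omit its index and pass to subsequences freely.

We may assume that $P_k/\rho_k\to\bar P_k\ge0$, with $|\bar P_1|=1$, and that $\Theta(i)\to\bar\Theta(i)$ in noisy regimes. We may also assume that each sequence of subspaces used below has constant dimension and converges. A bar denotes its limit. Finally, either $\rho_2$ is bounded or $\rho_2\to\infty$.

In a quiet regime, Lemmas \ref{lem-fast} and \ref{lem-nd} show that
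\begin{equation}\label{vanish}
\bar P_1U_1=\{0\},\qquad\text{and}\qquad\bar P_1U=\{0\}\ \text{ if }\rho_2\to\infty .
\end{equation}

\emph{Step 1. If $\rho_2/\rho_1\to0$, then $\rho_2\to\infty$ and $\bar P_2=\bar P_1$.}

Put $Z=\Theta_1^\top p_1^{-1}\Theta_1$ in quiet regimes and $Z=0$ in noisy ones. Then $0\le Z\le P_1$, and $Z$ vanishes on $\ker\Theta_1$. We claim that $Z/\rho_1\to0$.

Fix a quiet regime. Let $(V,V_0)=(\Lambda_1,U)$ if $\rho_2\to\infty$, and let $(V,V_0)=(\ker\Theta_1,U_1)$ if $\rho_2$ is bounded. For $x\in V$, \eqref{coercive} gives
\[
c\rho_1|x|^2\le-2\ip{P_1x}{A_0x+B_2\Theta_2x}.
\]
In the first case $\ip{P_1x}{B_2\Theta_2x}=0$, and in the second case $\Theta_2$ is bounded. In both cases, $\bar P_1$ is injective on $\bar V$. It vanishes on $V_0$ by \eqref{vanish}, and the codimension of $\bar V$ is at most $\dim V_0$. Hence $\R^n=\bar V\oplus V_0$. Every limit of $Z/\rho_1$ vanishes on both summands, which proves the claim.

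In a quiet regime, $|p_1^{-1}\Theta_1B_2|\le K$ by Lemmas \ref{lem-fast} and \ref{lem-nd}. Hence
\[
2\ip{Zx}{B\Theta x}=-2|\Theta_1x|^2+2\ip{\Theta_1x}{p_1^{-1}\Theta_1B_2\Theta_2x}\le-|\Theta_1x|^2+K|\Theta_2x|^2 .
\]
Together with \eqref{lyap-k}, this shows that, for a large constant $K_0$,
\[
\cL_\Theta(P_1-Z-K_0P_2)\ge-K(1+|Z|)I .
\]
The same inequality holds in noisy regimes, where $\Theta$ is bounded. Apply Lemma \ref{lem-comp}(ii) with
\[
Y^\nu=P_2/\rho_2,\qquad S^\nu=(P_1-Z-K_0P_2)/\rho_1\to\bar P_1 .
\]
Since $\cL_\Theta Y^\nu\le-Q_2/\rho_2$, the sequence $\rho_2$ cannot be bounded. So $|\bar P_2|=1$ and $\bar P_2=\bar P_1$.

\emph{Step 2. In all cases, $\bar P_1=\bar P_2$.}

We may assume that either $\rho_2/\rho_1\to0$ or $\rho_2/\rho_1$ is bounded away from zero. Use \eqref{vanish}, with Step 1 in the first case and \eqref{nd-est} in the second. We find that $\rho_2\to\infty$, and that $\bar P_1$ and $\bar P_2$ both vanish on $U$ in every quiet regime. In noisy regimes, the Lyapunov equations give $\cL_{\bar\Theta}\bar P_k=0$.

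In a quiet regime, $M_k/\rho_k\to\bar M_k:=\cL_0\bar P_k$. On $U$, the quadratic form $\bar M_k$ agrees with $\cE\bar P_k$. So Lemma \ref{lem-comp}(i) and \eqref{signs} give
\begin{equation}\label{limit-signs}
\bar M_k>0\ \text{ on }U,\qquad\bar M_2\le0\le\bar M_1\ \text{ on }\bar\Lambda_2 .
\end{equation}
Counting dimensions, we get $\R^n=\bar\Lambda_2\oplus U$. Let $\Gamma$ be the projection onto $U$ along $\bar\Lambda_2$. Then
\[
\ip{\bar M_2x}{x}\le a|x|\,|\Gamma x|,\qquad\ip{\bar M_1x}{x}\ge-a|x|\,|\Gamma x|
\]
for some $a>0$ and all $x$.

Choose auxiliary gains $\Theta^\nu$ with $B\Theta^\nu=-\nu\Gamma$ in quiet regimes. In noisy regimes, put $\Theta^\nu=\bar\Theta$ and $\Gamma=0$. Let
\[
Y^\nu=\bar P_2+\nu^{-1/2}\Gamma^\top\Gamma,\qquad S^\nu=\bar P_1-\nu^{-1/2}\Gamma^\top\Gamma .
\]
In a quiet regime,
\[
\cL_{\Theta^\nu}Y^\nu=\bar M_2-2\nu^{1/2}\Gamma^\top\Gamma+O(\nu^{-1/2}),\qquad
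\cL_{\Theta^\nu}S^\nu=\bar M_1+2\nu^{1/2}\Gamma^\top\Gamma+O(\nu^{-1/2}).
\]
In a noisy regime, both expressions are $O(\nu^{-1/2})$. Thus Lemma \ref{lem-comp}(ii) applies with $\varepsilon_\nu=O(\nu^{-1/2})$. Since both limits have norm one, $\bar P_1=\bar P_2=:\bar P$.

\emph{Step 3. In every quiet regime, $\bar M:=\cL_0\bar P\ge0$.}

By \eqref{limit-signs}, the form $\bar M$ vanishes on $\bar\Lambda_2$ and is positive on $U$. It remains to show that $\ip{\bar M\bar x}{b}=0$ for $\bar x\in\bar\Lambda_2$ and $b\in U$. Choose $x\in\Lambda_2$ with $x\to\bar x$. By \eqref{signs},
\begin{equation}\label{small}
|\Theta_1x|^2=\ip{M_1x}{x}=o(\rho_1).
\end{equation}
Consider the subspaces
\[
U'=\{b\in U:\Theta_1b=0\},\qquad U''=\{b\in U:B_2\Theta_2b\in U_1\}.
\]
They satisfy $\dim U'\ge\dim U-\dim U_1$ and $\dim U''\ge\dim U_1$.

The vector $x'=x+B_1p_1^{-1}\Theta_1x$ lies in $\ker\Theta_1$, and $x'\to\bar x$ by \eqref{nd-est} and \eqref{small}. By \eqref{bilinear}, $M_2\ge0$ on $\ker\Theta_1$. So for $b\in U'$,
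\[
\ip{M_2x'}{b}^2\le\ip{M_2x'}{x'}\ip{M_2b}{b}.
\]
Divide by $\rho_2^2$ and pass to the limit. This gives $\bar M\bar x\perp\bar U'$.

Let $b\in U''$ be a unit vector. Write $B_2\Theta_2b=B_1w$, where $|w|\le K\sqrt{\rho_1}$ by Lemma \ref{lem-fast}. Since $\Theta_2x=0$, \eqref{bilinear} and \eqref{small} give
\[
\ip{M_1x}{b}=\ip{\Theta_1x}{\Theta_1b+w}=o(\rho_1).
\]
Thus $\bar M\bar x\perp\bar U''$. For the same $b$, \eqref{bilinear} also gives
\[
\ip{M_1b}{b}\le|\Theta_1b|^2+2\ip{\Theta_1b}{w}\le K\sqrt{\rho_1}\,|\Theta_1b|\le K\rho_1\operatorname{dist}(b,U').
\]
Since $\bar M>0$ on $U$, this forces $\bar U'\cap\bar U''=\{0\}$. Hence $U=\bar U'\oplus\bar U''$, and $\bar M\bar x\perp U$.

\emph{Step 4. The contradiction.}

Let $\Theta'\in\cH$. In a quiet regime, $\bar PB=0$, so $\cL_{\Theta'}\bar P=\bar M\ge0$. In a noisy regime, divide $\Psi^s_k=0$ by $\rho_k$ and pass to the limit for $k=1,2$. As $\bar P_1=\bar P_2$, the two limits combine into
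\[
B^\top\bar P+\sum_rD_r^\top\bar P(C_r+D_r\bar\Theta)=0 .
\]
With $\Delta=\Theta'-\bar\Theta$, it follows that $\cL_{\Theta'}\bar P=\sum_r\Delta^\top D_r^\top\bar PD_r\Delta\ge0$. So $\cL_{\Theta'}\bar P\ge0$ in every regime, and Lemma \ref{lem-lyap} gives $\bar P\le0$. This contradicts $\bar P\ge0$ and $|\bar P|=1$.
\end{proof}

\section{Criteria for nondegeneracy}\label{sec-nd}

Call $j$ an \emph{outage regime} if $B(j)=0$ and $D(j)=0$. The first criterion allows any number of Brownian motions. In particular, it applies to the model of \cite{WLXZ} and to jump systems without Brownian noise.

\begin{proposition}\label{prop-outage}
Let $\cS_0$ be a nonempty set of outage regimes with the following properties:
\begin{description}
\item[(i)] The regimes in $\cS_0$ communicate through transitions inside $\cS_0$.
\item[(ii)] Every $i\notin\cS_0$ has a direct transition to $\cS_0$ and a direct transition from $\cS_0$.
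\item[(iii)] The matrices $A(j)$ and $C_r(j)$, for $j\in\cS_0$ and $1\le r\le d$, have no common invariant subspace other than $\{0\}$ and $\R^n$.
\end{description}
Then the system is nondegenerate, whatever its coefficients in the other regimes.
\end{proposition}

\begin{proof}
Let $Y\ge0$ be nonzero and satisfy \eqref{inertia}, and put $V(i)=\ker Y(i)$. For $j\in\cS_0$ we have $\mu(j)=0$, so $(\cL_0Y)(j)\le0$. For $x\in V(j)$,
\[
0\ge\ip{(\cL_0Y)(j)x}{x}=\sum_r\ip{Y(j)C_rx}{C_rx}+\sum_{i\ne j}\pi_{ji}\ip{Y(i)x}{x}\ge0 .
\]
Thus $C_r(j)x\in V(j)$, and $x\in V(i)$ whenever $\pi_{ji}>0$. Also $(\cL_0Y)(j)x=0$, which now reduces to $Y(j)A(j)x=0$.

By (i), the subspaces $V(j)$, $j\in\cS_0$, coincide. By (ii), they are contained in every $V(i)$, so they are proper. By (iii), they are zero. Hence $Y(j)>0$ for $j\in\cS_0$, and (ii) gives $\cE Y>0$.
\end{proof}

\begin{remark}
Every stabilizable system can be made nondegenerate by an arbitrarily rare outage. Add a regime $o$ with $A(o)=-\diag(1,\dots,n)$, with $C_1(o)$ a cyclic permutation matrix of order $n$, and with all other coefficients of \eqref{state} zero. Put $\pi_{io}=\varepsilon$ and $\pi_{oi}=1$ for $i\ne o$. Proposition \ref{prop-outage} applies for every $\varepsilon>0$. A strict Lyapunov inequality for the old system extends to the new one if $Y(o)$ is a large multiple of $I$ and $\varepsilon$ is small. So stabilizability is preserved.
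\end{remark}

The second criterion uses the Brownian noise.

\begin{proposition}\label{prop-noise}
Suppose that $\mu(i)+\mu(j)<n$ whenever $i\ne j$ and $\pi_{ij}>0$. Suppose also that there are no regime $i$ and subspaces $\{0\}\ne V'\subset V\ne\R^n$ such that
\begin{equation}\label{flag}
\dim V-\dim V'\le\mu(i),\qquad C_r(i)V'\subset V\quad\text{for all }r\in\cR(i).
\end{equation}
Then the system is nondegenerate. The second assumption holds, in particular, if the vectors $x$ and $C_r(i)x$, $r\in\cR(i)$, span $\R^n$ for every $x\ne0$ and every $i$.
\end{proposition}

\begin{proof}
Let $Y\ge0$ be nonzero and satisfy \eqref{inertia}. Put $V(i)=\ker Y(i)$ and $V'(i)=\ker(\cE Y)(i)$. Then $V'(i)\subset V(i)$, and $C_r(i)V'(i)\subset V(i)$ for $r\in\cR(i)$. On $V(i)$, the quadratic forms $\cL_0Y$ and $\cE Y$ agree. So \eqref{inertia} gives $\dim V(i)-\dim V'(i)\le\mu(i)$.

If $Y(i)\ne0$, the second assumption now gives $V'(i)=\{0\}$, and hence $\dim V(i)\le\mu(i)$. Suppose that $Y$ vanishes in some regime. By irreducibility, there are $i,j$ with $\pi_{ij}>0$, $Y(i)=0$ and $Y(j)\ne0$. Since $V'(i)\subset V(j)$, we get $n-\mu(i)\le\mu(j)$, which is excluded. Thus $\cE Y>0$. The last assertion is immediate.
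\end{proof}

\begin{corollary}\label{cor-generic}
Let $D(i)=0$ for all $i$, let $d\ge2m+2$, and suppose that $L=1$ or $n>2m$. There is an open cone of full measure in the space of coefficients $(C_r(i))_{r,i}$ on which the following holds. For every $A$, $B$, irreducible generator, and weights satisfying {\rm(H1)}, an equilibrium exists if and only if the system is $L^2$-stabilizable.
\end{corollary}

\begin{proof}
Fix $i$, and consider \eqref{flag} with $m$ in place of $\mu(i)$. Put $a=\dim V'\ge1$, $e=\dim V-a\le m$ and $b=n-\dim V\ge1$. These pairs $(V',V)$ form a compact manifold of dimension $ae+ab+eb\le(2m+1)ab$. Each pair imposes $dab>(2m+1)ab$ independent linear conditions on $(C_r(i))_r$. The coefficients that admit such a pair therefore form a closed cone of measure zero. Outside the union of these finitely many cones, apply Proposition \ref{prop-noise} and Theorem \ref{thm-main}.
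\end{proof}

\section{Examples}\label{sec-ex}

The first example shows that (H1) and stabilizability alone do not imply existence. All decimals in it are exact.

\begin{example}\label{ex-none}
Let $n=L=2$, $m_1=m_2=1$, $\pi_{12}=\pi_{21}=1$, $C_r=0$ and $D_r=0$. Player $k$ acts only in regime $k$:
\[
A(1)=A(2)=\begin{pmatrix}0.5&0\\0&-0.01\end{pmatrix},\qquad B_k(k)=\begin{pmatrix}1\\0\end{pmatrix},\qquad B_k(l)=0 .
\]
Take $R^k_k=1$, $R^k_l=0$ and
\[
Q^k(k)=\begin{pmatrix}q&0\\0&1\end{pmatrix},\qquad Q^k(l)=\begin{pmatrix}q'&\sigma_k\\\sigma_k&1\end{pmatrix},
\]
where $q=0.0055$, $q'=0.018576$ and $\sigma_1=-\sigma_2=0.1$. Then (H1) holds, and $\Theta_k(k)=(-1,0)$ defines a stabilizer. If the chain is frozen in regime $k$, an equilibrium exists: player $k$ solves a stabilizable regulator problem and player $l$ uses the zero control.

Suppose that the switching game has an equilibrium, and write
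\[
P_k^0(k)=\begin{pmatrix}a_k&\eta_k\\\eta_k&*\end{pmatrix}>0,\qquad P_k^0(l)=\begin{pmatrix}b_k&\zeta_k\\\zeta_k&*\end{pmatrix}>0 .
\]
Then $\Theta_k(k)=-(a_k,\eta_k)$ and $\Theta_k(l)=0$. The $(1,1)$ entries of \eqref{lyap} are
\[
a_k^2=q+b_k,\qquad2a_lb_k=q'+a_k .
\]
Eliminating $b_k$ gives $a_k(2a_1a_2-1)=q'+2qa_l$, so $2a_1a_2>1$. The difference of these two equations is $(a_1-a_2)(2a_1a_2-1+2q)=0$. Hence $a_1=a_2=a$, where $2a^3-(1+2q)a-q'=0$. The only positive root is $a=0.72$, so $b_1=b_2=0.5129$.

The $(1,2)$ entries of \eqref{lyap} now read
\[
\zeta_k=1.23\,\eta_k,\qquad1.23\,\zeta_k=\eta_k-0.5129\,\eta_l+\sigma_k .
\]
Since $1.23^2=1.5129$, we obtain $0.5129(\eta_1+\eta_2)=\sigma_k$ for both $k$. This is impossible, so there is no closed-loop Nash equilibrium.
\end{example}

\begin{example}
Add to Example \ref{ex-none} an outage regime $3$ without Brownian noise, with
\[
A(3)=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix},\qquad\pi_{13}=\pi_{23}=\varepsilon>0,\qquad\pi_{31}=\pi_{32}=1 .
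\]
The gain $\Theta_k(k)=(-1,0)$ satisfies $\cL_\Theta I<0$, so the system is stabilizable. The matrix $A(3)$ has no real invariant line, so Proposition \ref{prop-outage} applies. By Theorem \ref{thm-main}, an equilibrium exists for every $\varepsilon>0$ and all weights satisfying (H1). This includes weights that agree with those of Example \ref{ex-none} in regimes $1$ and $2$.
\end{example}

\begin{example}\label{ex-cross}
The cross weights cannot be arbitrary, even for a scalar deterministic system. Let $n=L=1$, $dX=(u_1+u_2)dt$, $Q^k=R^k_k=1$ and $R^k_l=3$. Both (H2) and (H3) hold. With $p_k=P_k^0$, the CAREs become
\[
2p_k(p_1+p_2)=1+p_k^2+3p_l^2,\qquad k=1,2 .
\]
Their sum gives $(p_1-p_2)^2=-1$, so there is no equilibrium.
\end{example}

\end{document}
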